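# The Long-Run Value of Foresight in the Warehouse Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a trader whose warehouse holds $N$ units. Each day brings a price and two offers, which limit the numbers of units that may be bought and sold. The days are independent and identically distributed, and the price is independent of the offers. Let $g$ be the optimal long-run profit per day, and $g^*$ that of a prophet who has the same warehouse and knows the whole future. We show that $g$ and $g^*$ are given by one expression with a maximum and an integral interchanged, and we use this to find the supremum of $g^*/g$ over all price distributions.

For offers of at most one unit, the supremum is determined exactly for every $N$. Its first values are $2$, $4/3$ and about $1.189$. For any fixed offer distribution with positive means and finite variances, it equals $1+(c+o(1))\sigma/N$ as $N\to\infty$. Here $\sigma$ is the average of the size-biased means of the two offers, and $c\approx0.381$ solves an explicit integral equation. The upper bounds extend to concave rewards, provided the offers are at most one unit or are small relative to $N$, respectively. The same exact constants govern admission to a Markovian single-server queue with $N$ places.

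## CONTENTS

1. INTRODUCTION
2. FUNDAMENTAL EXPRESSIONS
3. UNIT OFFERS : CASE A
4. SMALL OFFERS : CASE B
5. APPLICATIONS
   - 5.1 Warehouse problem
   - 5.2 Inventory problem
   - 5.3 Customer selection problem

REFERENCES

## 1. INTRODUCTION

Consider a stock with values in $I=\{0,1,\dots,N\}$, where $N\ge1$. Each day we observe two non-negative integers $b$ and $s$, called *offers*, and a reward function $x$ on $\{-b,\dots,s\}$ with $x(0)=0$. If the stock is $i$, we choose an integer $r$ with $-b\le r\le s$ and $i-r\in I$, receive $x(r)$, and move to $i-r$. Thus $r>0$ is a sale and $r<0$ a purchase.

The marginal prices $\theta_r=x(r)-x(r-1)$, $-b<r\le s$, are assumed non-negative and non-increasing in $r$, with $E\sum_r\theta_r<\infty$. The triples $(b,s,x)$ of different days are independent and have a common known distribution. We call this model a *concave process*.

The main example is the *warehouse problem* of Ikuta [9, section 5.3]. There $x(r)=r\theta$, and the price $\theta$ has a distribution function $F$ with finite mean and is independent of $(b,s)$. For this example we always assume $0<Eb,\,Es<\infty$.

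Let $v_i(t)$ be the maximum expected reward over $t$ days from stock $i$, leftover stock being worthless. Let $v_i^*(t)$ be the corresponding quantity for a *prophet*, who sees all $t$ days in advance and obeys the same constraints. Put

$$g=\lim_{t\to\infty}v_i(t)/t,\qquad g^*=\lim_{t\to\infty}v_i^*(t)/t .$$

Ikuta found the optimal rule and a formula for $g$ in the warehouse problem, for an arbitrary offer distribution. We ask how much foresight can add to $g$, and which feature of the offers decides this. For a given offer distribution, define

$$W_N=\sup\{g^*/g:\ F\text{ such that }g>0\}.$$

Two cases are treated.

**CASE A** $\ b,s\le1$. Theorem 2 gives $W_N$ exactly. It is a number $R_N$ that does not depend on the offer distribution, and $g^*\le R_Ng$ holds for every concave process in this case.

**CASE B** $\ b,s\le B$ with $B/N$ small. Theorem 3 gives $W_N=1+(c+o(1))\sigma/N$ as $B/N\to0$, uniformly in the offer distribution, where

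$$\sigma=\frac12\left(\frac{Eb^2}{Eb}+\frac{Es^2}{Es}\right). \tag{1.1}$$

Theorem 4 extends this to each fixed offer distribution with finite variances.

The closest earlier results concern unit trades. Correa et al. [5] obtained the sharp factor $2$ for $N=1$ and i.i.d. prices. For general $N$, the best long-run factor we know of is $1+1/N$, proved by Cohen [4] for Poisson streams of sellers and buyers. The same number occurs as a barrier in Kessel et al. [11]. It is sharp against a benchmark with unlimited storage. We shall see that against a prophet with the same storage it is not sharp for any $N\ge2$, nor to first order in $1/N$.

Aggarwal et al. [1, 2] study finite horizons, where the ratio is governed by the initial stock. Anunrojwong et al. [3] study regret for a fixed $F$ when capacity is proportional to the horizon. Our constants $R_N$ and $c$ play the part that the constants of Hill and Kertz [7] and Kertz [10] play for a single choice among i.i.d. values.

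The following definitions and lemmas are used throughout.

**DEFINITION 1** For a *level* $u\ge0$, let

$$\xi(u)=\#\{r\le0:\theta_r\le u\}-\#\{r\ge1:\theta_r>u\}.$$

This is the net purchase desired by someone who values every unit at $u$. At most one of the two counts is non-zero, so they equal $\xi(u)^+$ and $\xi(u)^-$. The variable $\xi(u)$ is non-decreasing in $u$, and $\int_0^\infty E\xi(u)^-\,du<\infty$.

A function $h$ on $I$ is *admissible* if its increments $y_j=h(j)-h(j-1)$ satisfy $y_1\ge\dots\ge y_N\ge0$. Its *counting function* is $k(u)=\#\{j:y_j>u\}$.

**DEFINITION 2** For an integer $\xi$ and a real number $z$, put

$$\langle\xi,z\rangle=\min(\xi^+,z^+)+\min(\xi^-,z^-).$$

For an integer random variable $\xi$ and a probability vector $\pi$ on $I$, put

$$m_\pm=E\xi^\pm,\qquad \varphi_\xi(z)=E\langle\xi,z\rangle,$$

$$V(\pi,\xi)=\min_{k\in I}\sum_i\pi_i\varphi_\xi(k-i),\qquad G(\xi)=\max_\pi V(\pi,\xi).$$

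The function $\varphi_\xi$ is linear between consecutive integers and does not decrease as $z$ moves away from $0$. For integer $z$,

$$\langle\xi,z+1\rangle-\langle\xi,z\rangle=1\{z\ge0\}-1\{\xi\le z\}. \tag{1.2}$$

We write $\operatorname{cl}(k)$ for the point of $[0,N]$ nearest to $k$.

**LEMMA 1** Let $h$ be admissible with counting function $k(u)$. Let $S_xh(i)=\max_r\{x(r)+h(i-r)\}$, the maximum being over feasible $r$. Then

(a) $S_xh(i)-h(i)=\int_0^\infty\langle\xi(u),k(u)-i\rangle\,du$;

(b) $S_xh$ is admissible, with counting function $\operatorname{cl}(k(u)-\xi(u))$.

**PROOF** (a) The objective is concave in $r$. Hence

$$S_xh(i)-h(i)=\sum_{r=1}^{\min(s,i)}(\theta_r-y_{i-r+1})^++\sum_{r=1}^{\min(b,N-i)}(y_{i+r}-\theta_{1-r})^+ .$$

We have $y_{i-r+1}\le u<\theta_r$ exactly when $r\le\min(\xi(u)^-,\,i-k(u))$. Likewise $\theta_{1-r}\le u<y_{i+r}$ exactly when $r\le\min(\xi(u)^+,\,k(u)-i)$. Sum over $r$ and integrate over $u$.

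(b) The formula for $S_xh(i)$ makes sense for $-b\le i\le N+s$. On this range it is the sup-convolution of two concave sequences, so its increments are the $\theta_r$ and the $y_j$ merged in non-increasing order. Exactly $k(u)+b-\xi(u)$ of them exceed $u$. Thus the increment from $i-1$ to $i$ exceeds $u$ exactly when $i\le k(u)-\xi(u)$. Q.E.D.

**LEMMA 2** Let $\xi_0,\dots,\xi_N$ be integer random variables. Let $(K_n)$ be the Markov chain on $I$ that moves from $k$ to $\operatorname{cl}(k-\xi_k)$, and let $\kappa$ be a stationary distribution.

(a) The sum $\sum_k\kappa_k\varphi_{\xi_k}(k-i)$ is the same for all $i\in I$.

(b) If every $\xi_k$ is distributed as $\xi$, this common value is $G(\xi)$. In particular, for $K\sim\kappa$ independent of $\xi$,

$$G(\xi)=E\min(\xi^+,K)=E\min(\xi^-,N-K)\le\min(m_+,m_-). \tag{1.3}$$

Moreover, for every starting state, every $i\in I$ and every $t$,

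$$\Big|\sum_{n<t}E\varphi_\xi(K_n-i)-tG(\xi)\Big|\le N. \tag{1.4}$$

**PROOF** By (1.2), for $1\le i\le N$,

$$E\varphi_{\xi_{K_n}}(K_n-i+1)-E\varphi_{\xi_{K_n}}(K_n-i)=P(K_n\ge i)-P(K_{n+1}\ge i). \tag{1.5}$$

This proves (a). In (b), call the common value $\tau$. Averaging over $k$ with weights $\kappa_k$ gives $V(\pi,\xi)\le\tau$ for every $\pi$. For $\pi_i=\kappa_{N-i}$ and every $k$,

$$\sum_i\pi_i\varphi_\xi(k-i)=\sum_j\kappa_j\varphi_\xi\big(j-(N-k)\big)=\tau .$$

Hence $\tau=G(\xi)$, and the choices $i=0$ and $i=N$ give (1.3).

The sum in (1.4) has average $tG(\xi)$ when $i$ is drawn from this $\pi$. By (1.5), it changes by at most $1$ when $i$ changes by $1$. This proves (1.4). Q.E.D.

## 2. FUNDAMENTAL EXPRESSIONS

**THEOREM 1** For every concave process the limits $g$ and $g^*$ exist, do not depend on the initial stock, and are given by

$$g=\max_\pi\int_0^\infty V(\pi,\xi(u))\,du,\qquad g^*=\int_0^\infty\max_\pi V(\pi,\xi(u))\,du. \tag{2.1}$$

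**PROOF** Number the days backward. The prophet's pathwise value functions are $h_0=0$ and $h_{n+1}=S_{x_{n+1}}h_n$. By lemma 1(b), for each $u$ their counting functions $K_n(u)$ form the chain of lemma 2(b), with $\xi=\xi(u)$ and $K_0=0$. By lemma 1(a),

$$v_i^*(t)=\int_0^\infty\sum_{n<t}E\varphi_{\xi(u)}(K_n(u)-i)\,du. \tag{2.2}$$

Now $\langle\xi,K-i\rangle\le\min(\xi^+,K)+\xi^-$, and $\min(\xi^+,K)$ is the descent of the chain in that step. Since the chain starts at $0$, its total descent is at most the total of the $\xi^-$. So the integrand in (2.2) is at most $2tE\xi(u)^-$. The formula for $g^*$ follows from (1.4) and dominated convergence.

For the trader, $v(t+1)=E\,S_xv(t)$, so every $v(t)$ is admissible. Let $C$ be the cone $y_1\ge\dots\ge y_N\ge0$. For $y\in C$, let $h(i)=y_1+\dots+y_i$, let $k(u)$ be its counting function, and put

$$\Delta_i(y)=E\,S_xh(i)-h(i)=\int_0^\infty\varphi_{\xi(u)}(k(u)-i)\,du .$$

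We claim that for every $\pi$,

$$\inf_{y\in C}\sum_i\pi_i\Delta_i(y)=\int_0^\infty V(\pi,\xi(u))\,du. \tag{2.3}$$

The inequality $\ge$ is immediate. For the converse, (1.2) shows that the increments in $k$ of $\sum_i\pi_i\varphi_{\xi(u)}(k-i)$ are non-decreasing in $u$. Hence the least minimizer $\hat k(u)$ is non-increasing. For each $M$, the function $\hat k(u)1\{u<M\}$ therefore agrees almost everywhere with the counting function of some $y\in C$. For this $y$, the sum exceeds the right side of (2.3) by at most $\int_M^\infty E\xi(u)^-du$, which tends to $0$.

Each $\Delta_i$ is convex and continuous on $C$, and the simplex of vectors $\pi$ is compact. The minimax theorem [13] and (2.3) give

$$\bar g:=\inf_{y\in C}\max_i\Delta_i(y)=\max_\pi\int_0^\infty V(\pi,\xi(u))\,du .$$

Induction gives $v_i(t)\le h(i)+t\max_j\Delta_j(y)$ for every $y\in C$, so $\limsup v_i(t)/t\le\bar g$. For a maximizing $\pi$, applying (2.3) to the increments of $v(0),\dots,v(t-1)$ gives

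$$\sum_i\pi_iv_i(t)\ge t\bar g. \tag{2.4}$$

Finally, by lemma 1(b), no increment of $S_xh$ exceeds both $y_1$ and all the $\theta_r$. By induction, the increments of $v(t)$ are at most $M+tE\sum_r(\theta_r-M)^+$ for every $M\ge0$. They are therefore $o(t)$, and (2.4) gives $v_i(t)/t\to\bar g$ for all $i$. Q.E.D.

Thus the prophet may choose a separate $\pi$ at every level, while the trader must use one $\pi$ for all levels.

**COROLLARY 1** For every concave process, $g^*\le2g$.

**PROOF** Let $\pi_0=\pi_N=\frac12$. Since $\varphi=\varphi_\xi$ is concave on each half-line and vanishes at $0$, (1.3) gives

$$\varphi(k)+\varphi(k-N)\ge\tfrac kN\varphi(N)+\tfrac{N-k}N\varphi(-N)\ge G(\xi).$$

Now apply (2.1). Q.E.D.

**REMARK 1** If all marginal prices are at most $M$, the integrand in (2.2) vanishes for $u\ge M$. Then (1.4) and (2.4) give $v_i^*(t)\le tg^*+NM$ and $v_i(t)\ge tg-NM$. So each inequality $g^*\le Rg$ below yields $v_i^*(t)\le Rv_i(t)+(R+1)NM$ for every horizon.

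**REMARK 2** For the warehouse problem, the concavity of $v(t)$ is proved in [9], and lemma 1(a) is a pathwise form of expression (5.3.1) there. Solving a deterministic convex problem level by level is also a known device; see for example [8].

In the warehouse problem, $\xi(u)$ equals $b$ with probability $F(u)$ and $-s$ otherwise, the choice being independent of $(b,s)$. We call a variable of this form, with any probability in $(0,1)$, a *level variable*.

**LEMMA 3** Let $\xi_0,\dots,\xi_N$ be level variables of a warehouse problem, and let $\ell_0,\dots,\ell_N\ge0$. There is a price distribution with at most $N+2$ atoms for which

$$g^*=\sum_k\ell_kG(\xi_k),\qquad g\le\max_i\sum_k\ell_k\varphi_{\xi_k}(k-i).$$

**PROOF** Let $\alpha_k$ be the probability that defines $\xi_k$. Let $F$ take the values $\alpha_k$, in increasing order, on consecutive intervals of the corresponding lengths $\ell_k$ starting at $0$, and let $F=1$ afterwards. Levels with $F=1$ contribute nothing to (2.1), by (1.3). On the interval belonging to $\xi_k$, use $V(\pi,\xi_k)\le\sum_i\pi_i\varphi_{\xi_k}(k-i)$. Q.E.D.

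## 3. UNIT OFFERS : CASE A

Let $|\xi|\le1$, and put $p=m_+$, $q=m_-$. Then $\varphi_\xi(z)=p$ for $z\ge1$ and $\varphi_\xi(z)=q$ for $z\le-1$. In lemma 2(b) we have $\kappa_k\propto q^kp^{N-k}$. So by (1.3), $G(\xi)$ equals

$$G_N(p,q)=pq\,\frac{p^{N-1}+p^{N-2}q+\dots+q^{N-1}}{p^N+p^{N-1}q+\dots+q^N},\qquad G_N(0,0)=0. \tag{3.1}$$

This is the throughput of an $M/M/1/N$ queue. Concavity results for such throughputs are known [6, 12]; we include a short proof of the one needed.

**LEMMA 4** $G_N$ is continuous, concave and homogeneous of degree one on $p,q\ge0$.

**PROOF** Only concavity needs proof. For $p>0$ we have $G_N(p,q)=p\,(1-1/D(q/p))$, where $D(t)=1+t+\dots+t^N$. It is therefore enough that $1/D$ be convex for $t>0$. Now

$$t^2(2D'^2-DD'')=\sum_nt^n\sum_{\substack{i+j=n\\0\le i,j\le N}}\Big(3ij-\frac{n(n-1)}2\Big).$$

The mean of $i(n-i)$ over $0\le i\le n$ is $n(n-1)/6$, so the inner sum vanishes for $n\le N$. For $n>N$, the restriction $i,j\le N$ removes only the smallest products, so the inner sum is non-negative. Q.E.D.

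**THEOREM 2** Define

$$R_N=\max\Big\{w_1+w_N+\sum_{k=1}^{N-1}G_N(w_k,w_{k+1})\ :\ w_k\ge0,\ \sum_{k=1}^Nw_k=1\Big\}. \tag{3.2}$$

(a) Every concave process with $b,s\le1$ satisfies $g^*\le R_Ng$.

(b) In the warehouse problem with any offer distribution such that $b,s\le1$ and $Eb,Es>0$, we have $W_N=R_N$.

**PROOF** (a) Let $p(u)=P(\xi(u)=1)$ and $q(u)=P(\xi(u)=-1)$. Let $k_n(u)$ be the counting function of $v(n)$. Put

$$P_k^t=\frac1t\sum_{n<t}\int_{\{k_n(u)=k\}}p(u)\,du\quad(k\ge1),\qquad Q_k^t=\frac1t\sum_{n<t}\int_{\{k_n(u)=k\}}q(u)\,du\quad(k\le N-1).$$

Lemma 1(a) gives

$$\frac{v_i(t)}t=\sum_{k>i}P_k^t+\sum_{k<i}Q_k^t. \tag{3.3}$$

Split the integral $g^*=\int G_N(p(u),q(u))\,du$ over the same sets, and average over $n<t$. Use $G_N\le q$ where $k_n=0$ and $G_N\le p$ where $k_n=N$. On the other sets use Jensen's inequality with lemma 4. This gives

$$g^*\le Q_0^t+P_N^t+\sum_{k=1}^{N-1}G_N(P_k^t,Q_k^t). \tag{3.4}$$

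By (3.3) with $i=0$ and $i=N$, all the $P_k^t$ and $Q_k^t$ are bounded. Let them converge to $P_k$ and $Q_k$ along a subsequence. The left side of (3.3) tends to $g$ for every $i$. Comparing $i=k-1$ with $i=k$ gives $P_k=Q_{k-1}$; call this number $w_k$. The case $i=0$ gives $\sum_kw_k=g$. By homogeneity, the limit of (3.4) yields $g^*\le R_Ng$.

(b) A level variable has $(m_+,m_-)=(\alpha Eb,(1-\alpha)Es)$. So every pair of positive numbers is a positive multiple of such a pair.

Take $w_1,\dots,w_N>0$ with sum $1$, and put $w_0=w_{N+1}=M$. For $0\le k\le N$, choose a level variable $\xi_k$ and a length $\ell_k$ with $\ell_k(m_+,m_-)=(w_k,w_{k+1})$. For every $i$,

$$\sum_k\ell_k\varphi_{\xi_k}(k-i)=\sum_{k=i+1}^Nw_k+\sum_{k=0}^{i-1}w_{k+1}=1 .$$

Lemma 3 gives a price distribution with $g\le1$ and $g^*=\sum_{k=0}^NG_N(w_k,w_{k+1})$. Here $g>0$ by corollary 1. As $M\to\infty$, the first and last terms of the sum tend to $w_1$ and $w_N$. Taking the supremum over $w$ gives $W_N\ge R_N$. Q.E.D.

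Concavity is used between consecutive critical values in the same way in the derivation of the Hill–Kertz constants; see [7] and [14, section 2.1].

**REMARK 3** The objective in (3.2) is concave and is unchanged when $w$ is reversed, so a symmetric maximizer exists. Hence

$$R_1=2,\qquad R_2=\frac43,\qquad R_3=\max_{t\ge0}\frac{4-2/(1+t+t^2+t^3)}{2+t}\approx1.189,\qquad R_4\approx1.130 .$$

Moreover $R_N<1+1/N$ for all $N\ge2$. To see this, let $w_l$ be the smallest entry of $w$. Bound $G_N(w_k,w_{k+1})$ by $w_{k+1}$ for $k<l$ and by $w_k$ for $k\ge l$. The objective is then at most $1+w_l$, and strictly less when $w_l>0$.

**REMARK 4** This improvement requires critical prices that depend on the stock. Let $b=s=1$, and let the price be $0,1,2$ with probabilities $\eta,1-2\eta,\eta$. Then $g^*=2G_N(\eta,1-\eta)\sim2\eta$ as $\eta\to0$.

Consider a rule that decides from the price alone and acts whenever it can. If its gain is positive, its stationary stock distribution $\pi$ is truncated geometric, so $\pi_0+\pi_N\ge2/(N+1)$. Measuring prices from $1$, its gain is at most $\eta(2-\pi_0-\pi_N)\le2\eta N/(N+1)$. Such rules therefore cannot guarantee a factor below $1+1/N$.

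## 4. SMALL OFFERS : CASE B

Put

$$L(z)=\frac z{e^z-1},\quad L(0)=1,\qquad J(a)=\inf_{z\in\mathbb R}\{L(z)+az\}\quad(0\le a\le1).$$

Since $L(-z)=L(z)+z$, we have $J(a)=J(1-a)$ and $0\le J\le1$. For $a\le\frac12$ the infimum may be restricted to $z\ge0$. The function $J$ is concave and upper semicontinuous, hence continuous, with $J(0)=0$ and $J(\frac12)=1$. So there is a unique $c\in(0,1)$ with

$$\int_0^1\frac{da}{c+J(a)}=1. \tag{4.1}$$

The substitution $a=-L'(2v)$ gives $J(a)=v^2/\sinh^2v$ and turns (4.1) into

$$\int_{-\infty}^\infty\frac{v\coth v-1}{v^2+c\sinh^2v}\,dv=1 .$$

Numerically, $c\approx0.381$.

For a bounded integer random variable $\xi$ with $m_+,m_->0$, define

$$\sigma_\pm=\frac{E(\xi^\pm)^2}{m_\pm},\quad \sigma(\xi)=\frac{\sigma_++\sigma_-}2,\quad m=\min(m_+,m_-),\quad z(\xi)=\frac{N|m_+-m_-|}{\sigma(\xi)\,m}.$$

If $|\xi|\le B$, then $\sigma(\xi)\le B$. For every level variable of a warehouse problem, $\sigma(\xi)$ is the number (1.1).

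In this section $\delta=B/N$. The symbol $o(1)$ denotes a quantity that tends to $0$ with $\delta$, uniformly in $N$, the states and the distributions.

**LEMMA 5** If $|\xi|\le B$ and $m>0$, then

$$\frac{G(\xi)}m=1-\frac{\sigma(\xi)}N\big(L(z(\xi))+o(1)\big).$$

**PROOF** We use the exponential test function familiar from ruin theory. Write $\sigma,z,G$ for $\sigma(\xi),z(\xi),G(\xi)$.

Since $G(-\xi)=G(\xi)$, we may assume $d=m_--m_+\ge0$. We may even assume $d>0$. Indeed, moving a small fixed proportion of the positive mass of $\xi$ to $0$ leaves $\sigma$ unchanged, and $G$ depends continuously on $\varphi_\xi$. The convex function $\psi(t)=Ee^{t\xi}-1$ then has a unique positive zero $\gamma$. Put $\zeta=\gamma N$.

Let $X=N-K$, with $K$ as in (1.3). Then $\operatorname{cl}(X+\xi)$ is distributed as $X$. The overflow $O=(X+\xi-N)^+$ and the underflow $U=(X+\xi)^-$ lie in $[0,B]$. By (1.3),

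$$EO=m-G,\qquad EU=EO+d .$$

From $Ee^{\gamma(X+\xi)}=Ee^{\gamma X}=Ee^{\gamma\operatorname{cl}(X+\xi)}$ we obtain

$$e^{\zeta}E(e^{\gamma O}-1)=E(1-e^{-\gamma U}).$$

For $0\le t\le B$ we have

$$\gamma t\le e^{\gamma t}-1\le\gamma e^{\gamma B}t,\qquad \gamma e^{-\gamma B}t\le1-e^{-\gamma t}\le\gamma t. \tag{4.2}$$

Hence $e^\zeta EO\le EU\le e^{(1+2\delta)\zeta}EO$, which is equivalent to

$$\frac z{e^{(1+2\delta)\zeta}-1}\le\frac N\sigma\Big(1-\frac Gm\Big)\le\frac z{e^\zeta-1}. \tag{4.3}$$

It remains to compare $\zeta$ with $z$. Taylor's formula and $2\sigma m\le E\xi^2\le2\sigma m_-$ give, for $t>0$,

$$t^2\sigma m\,e^{-tB}\le\psi(t)+td\le t^2\sigma m_-e^{tB}.$$

Also $E(1-e^{-\gamma\xi^-})=E(e^{\gamma\xi^+}-1)$, so (4.2) gives $m_-\le e^{2\gamma B}m$. Since $\psi\le0$ on $[0,\gamma]$ and $\psi(\gamma)=0$, it follows that

$$\sup_{0<\zeta'\le\zeta}\zeta'e^{-\delta\zeta'}\le z\le\zeta e^{3\delta\zeta}. \tag{4.4}$$

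If $\zeta\le\delta^{-1/2}$, then $z=\zeta(1+o(1))$. Both ends of (4.3) are then $L(z)+o(1)$, because $L(z)$ and $zL'(z)$ are bounded on $z\ge0$.

If $\zeta>\delta^{-1/2}$, then (4.4) gives $z\ge\delta^{-1/2}e^{-\sqrt\delta}$, so $L(z)=o(1)$. The right end of (4.3) is at most $\zeta e^{3\delta\zeta}/(e^\zeta-1)$, which is also $o(1)$. Q.E.D.

**THEOREM 3** For every $\varepsilon>0$ there is a $\delta_0>0$ such that the following hold whenever $b,s\le B\le\delta_0N$.

(a) Suppose a concave process has $\sigma(\xi(u))\le\bar\sigma$ at every level where $m_+,m_->0$; the choice $\bar\sigma=B$ is always allowed. Then

$$g^*\le\Big(1+(c+\varepsilon)\frac{\bar\sigma}N\Big)g .$$

(b) In the warehouse problem with $Eb,Es>0$ and $\sigma$ given by (1.1),

$$\Big|W_N-1-\frac{c\sigma}N\Big|\le\frac{\varepsilon\sigma}N .$$

**PROOF** Let $\Phi$ solve $\Phi'=c+J(\Phi)$ with $\Phi(0)=0$. By (4.1), $\Phi(1)=1$. Let $Y$ be a random variable on $[0,N]$ with distribution function $\Phi(y/N)$. On $[0,N]$ its density is

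$$f(y)=\frac{c+J(\Phi(y/N))}N .$$

Round $Y$ to a neighbouring integer at random, preserving the conditional mean, and call the resulting distribution $\pi$. Since $\varphi_\xi$ is linear between integers, $\sum_i\pi_i\varphi_\xi(k-i)=E\varphi_\xi(k-Y)$ for $k\in I$.

For this $Y$, or any other real random variable with a density $f$, definition 2 gives

$$\begin{aligned}E\varphi_\xi(k-Y)={}&\Big[m_+P(Y<k)-E\int_0^{\xi^+}(\xi^+-t)f(k-t)\,dt\Big]\\&+\Big[m_-P(Y>k)-E\int_0^{\xi^-}(\xi^--t)f(k+t)\,dt\Big].\end{aligned} \tag{4.5}$$

Both brackets are non-negative.

(a) Fix $k\in I$ and a variable $\xi$ with $|\xi|\le B$ and $m>0$. Write $\sigma=\sigma(\xi)$, $z=z(\xi)$ and $a=P(Y>k)$. Let $\bar f$ be the supremum of $f$ on $[k-B,k+B]$. By uniform continuity and the symmetry of $J$,

$$N\bar f=c+J(a)+o(1).$$

Suppose $m_-\ge m_+$. The other case is the same with the two brackets exchanged. The first bracket of (4.5) is at least $m_+(1-a-\sigma_+\bar f/2)$, and the second is at least $m_-(a-\sigma_-\bar f/2)^+$. Since $m_+=m$ and $m_-=m(1+z\sigma/N)$,

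$$\frac{E\varphi_\xi(k-Y)}m\ge1-\sigma\bar f+\frac\sigma N\,a'z,\qquad\text{where } a'=(a-\sigma\bar f)^+ .$$

Here $a'=a+o(1)$, so $J(a)\le J(a')+o(1)\le L(z)+a'z+o(1)$. Therefore

$$\frac{E\varphi_\xi(k-Y)}m\ge1-\frac\sigma N\big(c+L(z)+o(1)\big). \tag{4.6}$$

By lemma 5, the right side equals $G(\xi)/m-(c+o(1))\sigma/N$, and $G(\xi)/m=1-o(1)$. Hence

$$V(\pi,\xi)\ge\Big(1-(c+o(1))\frac{\sigma(\xi)}N\Big)G(\xi).$$

At levels with $m=0$ we have $G=0$. The same $\pi$ serves at every level, and we may assume $\bar\sigma\le B$. Integrating over $u$ and using theorem 1 proves (a).

(b) The upper bound follows from (a). For the lower bound we choose, for each $k$, a level at which (4.6) is nearly an equality. Lemma 2(a) then supplies weights for these levels.

Fix $Z\ge1$ and suppose $Z\delta\le1$. From now on $o(1)$ may depend on $Z$. Let $a_k$ be the smaller of $P(Y<k)$ and $P(Y>k)$, and let $z_k$ minimize $L(z)+a_kz$ on $[0,Z]$. For $z>Z$ we have $a_kZ\le L(z)+a_kz$. Hence

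$$L(z_k)+a_kz_k\le J(a_k)+L(Z). \tag{4.7}$$

The ratio $m_-/m_+$ of a level variable can take any positive value. Choose a level variable $\xi_k$ with $z(\xi_k)=z_k$, in such a way that the larger of $m_+,m_-$ multiplies $a_k$ in (4.5). Let $m_k$ be the smaller of the two. Put

$$\bar\varphi_k=\varphi_{\xi_k}/m_k,\qquad \bar G_k=G(\xi_k)/m_k\le1 .$$

Let $\kappa$ be stationary for the chain of lemma 2 with these $\xi_k$, and put $\lambda_k=\kappa_km_k/\sum_j\kappa_jm_j$. By lemma 2(a) and linear interpolation, the function

$$y\mapsto\sum_k\lambda_k\bar\varphi_k(k-y)$$

has a constant value $\tau$ on $[0,N]$. By monotonicity it is at least $\tau$ outside $[0,N]$. Lemma 3 with $\ell_k=\lambda_k/m_k$ gives a price distribution with

$$g\le\tau=\sum_k\lambda_kE\bar\varphi_k(k-Y),\qquad g^*=\sum_k\lambda_k\bar G_k\le1. \tag{4.8}$$

If $B\le k\le N-B$, then $Nf\ge c+J(a_k)-o(1)$ throughout $[k-B,k+B]$. Also $E\xi_k^2\ge2\sigma m_k$. So (4.5), (4.7) and lemma 5 give

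$$\begin{aligned}E\bar\varphi_k(k-Y)&\le1+\frac\sigma N\big(a_kz_k-c-J(a_k)+o(1)\big)\\&\le\bar G_k-\frac\sigma N\big(c-L(Z)-o(1)\big).\end{aligned} \tag{4.9}$$

For the remaining $k$ we have $\bar\varphi_k\le1+Z\sigma/N$. By lemma 5, the final bound in (4.9) holds for them after adding $(Z+2)\sigma/N$.

These remaining states have small total weight. Let $\Lambda=\sum_{k<B}\lambda_k$. By (4.6), $\tau\ge1-2\sigma/N$ for small $\delta$. Let $Y'$ be uniform on $[-B,2B]$. For $0\le k<B$, its density equals $1/(3B)$ throughout $[k-B,k+B]$. So (4.5) gives

$$1-\frac{2\sigma}N\le\tau\le\sum_k\lambda_kE\bar\varphi_k(k-Y')\le1+\frac{Z\sigma}N-\frac{\Lambda\sigma}{3B}.$$

Thus $\Lambda\le3(Z+2)\delta$. The same argument applies to the states $k>N-B$. Averaging (4.9) with the weights $\lambda_k$, we obtain

$$\tau\le g^*-\frac\sigma N\big(c-L(Z)-o(1)\big). \tag{4.10}$$

Since $g\le\tau$ and $0<g\le g^*\le1$,

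$$W_N-1\ge g^*-g\ge\frac\sigma N\big(c-L(Z)-o(1)\big).$$

Choose $Z$ with $L(Z)<\varepsilon/2$, and then choose $\delta_0$. Q.E.D.

Taking $B=1$ and using theorem 2 gives the next result.

**COROLLARY 2** $\ N(R_N-1)\to c$ as $N\to\infty$.

**REMARK 5** Suppose $b,s\le B$ and $N=nB$. Theorem 3 shows that the constant offers $b=s=B$ are the worst case to first order in $1/n$. The exact inequality $g^*\le R_ng$ holds for $n=1$ by corollary 1 and for $B=1$ by theorem 2. We have not settled it in the remaining cases.

## 5. APPLICATIONS

### 5.1 Warehouse problem [9]

Ikuta's model places no bound on the offers. For a fixed offer distribution, finite variances are enough.

**THEOREM 4** Fix an offer distribution with $Eb,Es>0$ and $Eb^2,Es^2<\infty$. Then

$$\lim_{N\to\infty}N(W_N-1)=\frac c2\left(\frac{Eb^2}{Eb}+\frac{Es^2}{Es}\right).$$

**PROOF** We have $B\,E(b-B)^+\le E\,b^21\{b>B\}\to0$ as $B\to\infty$, and likewise for $s$. So there are integers $B=B_N\to\infty$ with $B=o(N)$ and

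$$\eta:=\max\Big\{\frac{E(b-B)^+}{E\min(b,B)},\ \frac{E(s-B)^+}{E\min(s,B)}\Big\}=o(1/N).$$

Mark with a tilde the quantities for the offers truncated at $B$. Then $\tilde\sigma\to\sigma$. For every level variable,

$$\tilde\varphi\le\varphi\le\tilde\varphi+\eta\max(\tilde m_+,\tilde m_-).$$

If $\max(\tilde m_+,\tilde m_-)\le2\tilde m$, this gives $G\le\tilde G+2\eta\tilde m$. Otherwise $\tilde z>N/\tilde\sigma$. Lemma 5 then gives $\tilde G=\tilde m(1-o(1/N))$, while (1.3) gives $G\le(1+\eta)\tilde m$. In both cases $G\le(1+o(1/N))\tilde G$, uniformly in the level.

Hence $g^*\le(1+o(1/N))\tilde g^*$, uniformly in $F$. Since $g\ge\tilde g$, theorem 3(a) gives the upper bound.

For the lower bound, take the price distribution built in theorem 3(b) for the truncated offers. All its level variables satisfy $\max(\tilde m_+,\tilde m_-)\le2\tilde m$, and $\sum_k\ell_k\tilde m_k=1$. Lemma 3 therefore gives $g\le\tau+2\eta$ for the original offers, while $g^*\ge\tilde g^*$. By (4.8) and (4.10), $\liminf N(W_N-1)\ge(c-L(Z))\sigma$. Let $Z\to\infty$. Q.E.D.

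The limit depends only on the size distributions of the non-zero offers, and not on how often they arrive. For example, it is $c(1+\mu)$ when both offers are Poisson with mean $\mu$.

### 5.2 Inventory problem [7] [9] [10]

Suppose one unit is consumed each day, purchases are unrestricted, and $N$ units can be carried overnight. The saving relative to buying each unit on the day of its use is the profit in the warehouse problem with $(b,s)=(N,1)$. By corollary 1, foresight can at most double the long-run saving.

Here the offers grow with $N$, and the ratio does not tend to $1$. By (1.3), $G=q-q^{N+1}$ with $q=1-F(u)$. So $g^*$ is $E\theta$ minus the expected minimum of $N+1$ prices. By [9, (5.2.2) and (5.2.3)], $g=E\theta-e_{N+1}$, where $e_1=E\theta$ and $e_{j+1}=E\min(\theta,e_j)$.

Put $\theta=M-X$, with $X$ non-constant and $0\le X\le M$. Let $A^*$ be the expected maximum of $N+1$ independent copies of $X$, and let $A$ be their optimal stopping value. Then

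$$\frac{g^*}g=\frac{A^*-EX}{A-EX}\ge\frac{A^*}A .$$

The supremum of $A^*/A$ is the Hill–Kertz constant [7], which tends to about $1.34$ as $N\to\infty$ [10]. Some restriction on the size of the offers is therefore necessary in theorem 3.

### 5.3 Customer selection problem [4] [9]

Consider the continuous-time, single-server form of Ikuta's customer selection problem I. Customers arrive in a Poisson stream with i.i.d. non-negative rewards $\theta$ of finite mean. Each is accepted or rejected on arrival, and the system holds at most $N$ customers. Potential service completions form an independent Poisson stream. The prophet knows both streams and all rewards.

Regard each event of the merged stream as a day, and the number of free places as the stock. A potential completion, which has some probability $\mu\in(0,1)$, is the offer $(b,s)=(1,0)$ at price $0$. An arrival is the offer $(0,1)$ at price $\theta$. All value functions are non-decreasing in the stock by lemma 1, so it makes no difference that completions cannot be declined. Theorem 2(a) gives $g^*\le R_Ng$.

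At level $u$ we have $(m_+,m_-)=(\mu,(1-\mu)P(\theta>u))$. For small enough $\mu$, any given finite list of positive pairs is realized in this form up to positive multiples. The constructions of lemma 3 and theorem 2(b) therefore apply. Hence $R_N$ is the best constant valid for all loads and all reward distributions. With one waiting place besides the server, for instance, foresight adds at most one third to the long-run reward, and one third cannot be lowered.

The single-item market of [4], with Poisson sellers and buyers, also belongs to CASE A and contains these examples. When the benchmark there is given the same capacity $N$ as the trader, the best factor over all online rules is therefore exactly $R_N$.
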